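# Modular Composition Without Online Simulation: Tight Bounds for Perfectly Neighbor-Preserving Wrappers

Claude

*Autonomous unpublished manuscript*

## Abstract

Private streaming pipelines often place a randomized wrapper in front of a differentially private primitive, whose releases influence later inputs. Chan, Shi, Zhao and Zhou prove such a pipeline private when the wrapper has an *online simulation*, which exhibits a neighboring output stream round by round. We study the cost of dropping this requirement.

Suppose that, for each *fixed* pair of neighboring inputs, the wrapper's runs can be coupled perfectly: the visible outputs agree, and the hidden outputs are within Hamming distance $k$. Let the primitive be adaptively $(\varepsilon,\delta)$-DP over $T$ rounds, with $k$ and $\varepsilon>0$ fixed and $T$ large. An online coupling would give $(k\varepsilon,O(\delta))$-DP. We show that, in the worst case over hidden alphabets, the additive term at any fixed level below $2k\varepsilon$ is $\Theta(1)$, however small $\delta>0$ is. At any fixed level from $2k\varepsilon$ upward, it is $\Theta(\min\{1,T^k\delta\})$. For binary hidden streams, the additive term at level $k\varepsilon$ is $\Theta(\min\{1,T^{\lceil k/2\rceil}\delta\})$. We also construct a wrapper that composes without loss although all its online simulations fail almost completely.

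## 1 Introduction

A common way to build a private streaming algorithm is to transform the input and pass the result to a standard primitive. If the transformation maps neighboring streams to nearby streams, one expects the primitive's guarantee to carry over. For a randomized transformation, "nearby" refers to a coupling of the two output distributions. An example is the buffering wrapper RandBin of [CSZZ26], which converts one insertion or deletion into at most two changed bins.

Feedback complicates this argument, because future inputs may depend on what the primitive has published. The modular composition theorem of [CSZZ26] therefore asks for an online coupling. In every round, a simulator must commit to both candidate outputs, and the adversary sees both before choosing its next input. Such a simulator is more delicate than a coupling for fixed streams, which may be designed with the whole input in view.

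We ask how far the theorem survives with fixed-stream couplings alone. The obstacle is that a fixed-stream coupling may explain a late input by changing an early output. By then the primitive has published a noisy function of that output. In effect, the adversary chooses the discrepancy after seeing the noise. We measure what this freedom is worth.

**Contributions.** Throughout, $k$ is the Hamming distance guaranteed by the wrapper, $T$ is the horizon, and the primitive is adaptively $(\varepsilon,\delta)$-DP. We treat $k$ and $\varepsilon>0$ as constants.

- **Composition from fixed-stream couplings.** A perfect fixed-stream coupling gives adaptive $(2k\varepsilon,O(T^k\delta))$-DP over every finite hidden alphabet. Over $m$ symbols, it also gives $(k\varepsilon,O((mT)^{\lceil k/2\rceil}\delta))$-DP. The theorem also covers couplings with bounded likelihood ratio and a failure event determined by the wrapper's seed.
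- **Matching lower bounds.** Over unrestricted alphabets, both the level $2k\varepsilon$ and the factor $T^k$ are necessary. For binary streams at level $k\varepsilon$, the factor $T^{\lceil k/2\rceil}$ is necessary. These bounds hold for Hamming and for single-edit input adjacency, with wrappers that publish nothing.
- **Limits of online simulation.** Online simulation is not necessary for lossless composition. Moreover, a wrapper need not have a best online simulation, as anticipated in [CSZZ26, Appendix B].

**Results and organization.** Section 2 fixes the model and Section 3 states the main theorem. Section 4 presents its two ingredients and combines them. Section 5 shows that the loss already occurs with Gaussian tree aggregation, and Section 6 treats online simulation itself. The remaining proofs appear in the appendix.

### 1.1 Related Work

**Neighbor-Preserving Composition.** Composition with stable transformations goes back to McSherry [McS09]. Zhou, Shi, Chan and Maimon [ZSCM23] introduced a distributional notion of neighbor preservation, developed further through refinement pairs in [ZZCS24]. For one-shot mechanisms, Chan and Xue [CX25] show that a universally closest refinement pair exists. The closest work to ours is [CSZZ26], which defines the interactive notion and proves that it suffices for composition, building on [VZ23, HSV26].

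**Adaptive Streams.** Adaptive continual release was formalized in [JRSS23]. Denisov et al. [DMRST22] show that non-adaptive pure DP implies adaptive pure DP, and that the implication fails for approximate DP. Together with static composition, their first result settles our question when both components are pure. In our lower bounds, each component is adaptively private in isolation, and the loss arises only from connecting them. Other adaptivity gaps concern accuracy [BGW26] and adaptively selected privacy profiles [RHL+26, TKRH26].

**Origins of the Techniques.** Our attacks resemble selective opening in cryptography [DNRS03]. The upper bound is in the spirit of piecewise guessing [JKK+17], where each hybrid guesses only part of the adversary's choices. A union bound over coordinates replaced by a default value appears in [KS14]. One lower bound uses replicated secret sharing [ISN87] with a private test of distance to a code, as in [DL09, RRST16]. Another uses BCH codes [MS77].

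## 2 Setting and Preliminaries

**Pipeline and Transcript.** There are $T$ rounds. In round $t$, the *wrapper* $\mathcal M$ receives $x_t$ and produces a visible output $v_t$ and a hidden output $y_t\in\mathcal Y$. The *primitive* $\mathcal N$ receives $y_t$ and publishes $w_t$. The two mechanisms use independent seeds. The adversary of the pipeline $\mathcal M\to\mathcal N$ sees $(v_t,w_t)$. All alphabets and seed spaces are finite, except for the Gaussian noise in Section 5.

We write $\mathcal M(v,y\mid x)$ and $\mathcal N(w\mid y)$ for the probabilities of complete output streams on fixed input streams.

**Adjacency.** Two streams are *Hamming neighbors* if they differ in at most one position. They are *edit neighbors* if one arises from the other by deleting an entry and appending an arbitrary symbol. Privacy of $\mathcal N$ always refers to Hamming neighbors. We write $x\sim x'$ for the symmetric relation on the wrapper's inputs.

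**Adaptive Privacy.** In each round, an adversary uses its view so far to submit a pair $(x_t^0,x_t^1)$. The two resulting streams must be neighbors. In branch $b\in\{0,1\}$, the mechanism receives $x_t^b$. It is *adaptively $(\varepsilon,\delta)$-DP* if, for every adversary, the laws $P_0,P_1$ of the two views satisfy
$$P_0(E)\le e^\varepsilon P_1(E)+\delta\qquad\text{for all events }E.$$
We call $\varepsilon$ the *level* and $\delta$ the *additive term*.

**Online Simulation.** An *online simulation at distance $k$* is the neighbor-preserving paired simulation of [CSZZ26]. It receives input pairs and may use the wrapper's seed and extra coins. In branch $b$, it outputs a triple $(v_t,y_t^0,y_t^1)$ in each round. The pair $(v_t,y^b_t)$ must be the wrapper's true output on $x^b$, and $y^0,y^1$ must stay within Hamming distance $k$.

The simulation is *$(\varepsilon_0,\delta_0)$-private* if its two branches satisfy the DP inequality against adaptive adversaries that see the entire triples. If such a simulation exists and $\mathcal N$ is adaptively $(\varepsilon,\delta)$-DP, then [CSZZ26, Appendices B and C] shows that the pipeline is adaptively
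$$\Bigl(\varepsilon_0+k\varepsilon,\ \delta_0+\delta\sum_{j=0}^{k-1}e^{j\varepsilon}\Bigr)\text{-DP}.\tag{1}$$

**Static Certificates.** The following condition involves only fixed streams.

**Definition 2.1 (Static Certificate).** A wrapper has a *static $(\varepsilon_0,\delta_0)$-certificate at distance $k$* if there is a set $G$ of seeds, of probability at least $1-\delta_0$, with the following property. For all fixed $x\sim x'$, there are weights $\pi_{x,x'}(v,y,y')\ge0$, vanishing unless $y,y'$ are within Hamming distance $k$, such that
$$\sum_{y'}\pi_{x,x'}(v,y,y')=\Pr_r[r\in G,\ \mathcal M(r;x)=(v,y)],$$
$$\sum_{y}\pi_{x,x'}(v,y,y')\le e^{\varepsilon_0}\mathcal M(v,y'\mid x').$$
The wrapper is *perfect at distance $k$* if this holds with $\varepsilon_0=\delta_0=0$.

For a perfect wrapper, $\pi_{x,x'}$ is an exact coupling. More generally, pure refinement pairs in the sense of [ZZCS24] give a certificate with $\delta_0=0$.

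## 3 Overview

**A Motivating Example.** Let the hidden outputs be independent uniform bits. A wrapper that publishes $v_t=x_t\oplus y_t$ has a $(0,0)$-private online simulation for Hamming inputs: flip $y_t$ when $x_t$ changes.

Now send each mask one round early, so that $v_t=x_t\oplus y_{t-1}$ for $t\ge2$. This wrapper is still perfect at distance one. Let $\mathcal N$ reveal each bit independently with probability $\delta$, which is adaptively $(0,\delta)$-DP. The adversary waits for a revealed mask and places its challenge in the next round. It learns its branch with probability $1-(1-\delta)^{T-1}$.

The main theorem determines how large such losses can become.

**Theorem 3.1 (Cost of Static Certification).** *Fix an integer $k\ge1$ and reals $\varepsilon>0$ and $\varepsilon'\ge k\varepsilon$. Let the input adjacency be Hamming or edit. Consider all $T$-round pipelines whose wrapper is perfect at distance $k$, whose hidden alphabet has at most $m$ symbols, and whose primitive is adaptively $(\varepsilon,\delta)$-DP. Let $\delta_m^*$ be the least $\delta'$ for which all of them are adaptively $(\varepsilon',\delta')$-DP. The value $m=\infty$ allows every finite alphabet.*

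*For all sufficiently large $T$ and all $\delta\in(0,1]$:*

1. *If $\varepsilon'<2k\varepsilon$, then $\delta^*_\infty=\Theta(1)$.*
2. *If $\varepsilon'\ge2k\varepsilon$, then $\delta^*_\infty=\Theta(\min\{1,T^k\delta\})$.*
3. *If $\varepsilon'=k\varepsilon$, then $\delta^*_2=\Theta(\min\{1,T^{\lceil k/2\rceil}\delta\})$.*
4. *If $k\le2$ and $\varepsilon'<2k\varepsilon$, then $\delta_m^*=\Theta(\min\{1,mT\delta\})$ for every finite $m\ge2$.*

*The implied constants and the threshold on $T$ depend only on $k,\varepsilon,\varepsilon'$.*

*Proof idea.* For the upper bounds, we connect two coupled hidden streams by a path. Each edge is obtained from one endpoint by an operation from a short, fixed list. Every listed operation can be performed online, so we pay $O(\delta)$ for each. For the lower bounds, the primitive announces a random direction after reading a hidden word. Its output probability changes abruptly across a set of edges that blocks all short paths in that direction. A fixed edge is unlikely to lie in this set, but feedback lets the adversary steer the wrapper across it.

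**The Two-Hop Interface.** At RandBin's distance $k=2$, a perfect online simulation gives $(2\varepsilon,O(\delta))$-DP. A perfect static certificate over an unrestricted alphabet guarantees $(4\varepsilon,O(T^2\delta))$-DP, and neither loss can be removed. RandBin has an online simulation, so its own guarantee is unaffected.

## 4 Two Ingredients: Patched Paths and Random Barriers

### 4.1 Composition via Patched Paths

**Theorem 4.1 (Composition From a Static Certificate).** *Let $\mathcal M$ have a static $(\varepsilon_0,\delta_0)$-certificate at distance $k\ge1$, and let $\mathcal N$ be adaptively $(\varepsilon,\delta)$-DP. Then $\mathcal M\to\mathcal N$ is adaptively*
$$\Bigl(\varepsilon_0+\ell\varepsilon,\ \ \delta_0+(1+e^{\varepsilon_0})\,e^{(\ell-1)\varepsilon}F\delta\Bigr)\text{-DP}$$
*for each of the following choices:*

- *(a) $\ell=2k$ and $F=T^k$;*
- *(b) $\ell=k$ and $F=(|\mathcal Y|T)^{\lceil k/2\rceil}$.*

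*Intuition:* in (a), both streams overwrite their differing positions with a default symbol. This doubles the path length, but only positions need to be enumerated. In (b), the streams meet halfway along a shortest path. The proof is in Appendix B.

### 4.2 Lower Bounds via Barriers

Let $\Sigma$ be a finite vector space over $\mathbb F_2$. The *weight* of a word in $\Sigma^n$ is its number of nonzero symbols.

**Definition 4.2 (Barrier).** Let $R\ge1$ be an integer and let $\eta>0$. An *$(R,\eta)$-barrier in $\Sigma^n$ at distance $k$* consists of a linear subspace $\mathcal C\subseteq\Sigma^n$, a nonempty set $W\subseteq\mathcal C$ of words of weight at most $k$, and functions
$$\psi_{c,u}:\Sigma^n\to[0,R]\qquad(c\in W,\ u\in\mathcal C)$$
with two properties.

- **(B1) Separation.** $\psi_{c,u}(u)=R$ and $\psi_{c,u}(u+c)=0$.
- **(B2) Rare violations.** For any Hamming neighbors $z,z'$, all but at most an $\eta$ fraction of the words $c\in W$ satisfy $|\psi_{c,u}(z)-\psi_{c,u}(z')|\le1$ simultaneously for all $u\in\mathcal C$.

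**Lemma 4.3 (From a Barrier to an Attack).** *Suppose such a barrier exists. Let $T\ge(R+1)n+1$, $\varepsilon>0$ and $\delta\in(0,1]$. There are a wrapper $\mathcal M$ with hidden alphabet $\Sigma$ and an adaptively $(\varepsilon,\delta)$-DP primitive $\mathcal N$ such that the following holds under both Hamming and edit input adjacency. The wrapper publishes nothing and is perfect at distance $k$. If $\mathcal M\to\mathcal N$ is adaptively $(\varepsilon',\delta')$-DP, then*
$$\delta'\ge\tfrac12\min\{1,\delta/\eta\}\bigl(1-e^{\varepsilon'-R\varepsilon}\bigr).$$

**Lemma 4.4 (Three Barriers).** *For every $k\ge1$, the following barriers exist at distance $k$.*

- *(a) For every $\Sigma\ne\{0\}$ and every positive multiple $n$ of $k$, one with $R=2k$ and $\eta=k/(n(|\Sigma|-1))$.*
- *(b) For all integers $R,n\ge k$, one over a suitable $\Sigma$ with $\eta=\binom{2R}{k}/\binom nk$.*
- *(c) For $\Sigma=\mathbb F_2$ and all sufficiently large $n$ of the form $2^s-2$, one with $R=2\lceil k/2\rceil+1$ and $\eta=O_k(n^{-\lceil k/2\rceil})$.*

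*Intuition:* barrier (a) forces each changed symbol to pass through a third value. Barrier (b) hides an independent secret in every set of $k$ positions. Barrier (c) cuts the middle of every shortest path between two codewords. Both lemmas are proved in Appendix C.

### 4.3 Combining the Ingredients

*Proof of Theorem 3.1.* Trivially $\delta_m^*\le1$. The other upper bounds follow from Theorem 4.1 with $\varepsilon_0=\delta_0=0$. Part (a) gives item 2, and part (b) gives items 3 and 4.

For each lower bound, we choose a barrier with constant $R>\varepsilon'/\varepsilon$. We take the largest admissible $n$ with $(R+1)n+1\le T$, so $n=\Theta(T)$. Lemma 4.3 then gives $\delta'=\Omega(\min\{1,\delta/\eta\})$.

If $\varepsilon'<2k\varepsilon$, use barrier (a) with $|\Sigma|$ the largest power of two not exceeding $m$. Then $1/\eta=\Omega(mT)$ for every $k$. This proves item 4, and letting $m\to\infty$ proves item 1. For item 2, use barrier (b) with $R=\lfloor\varepsilon'/\varepsilon\rfloor+1$. For item 3, use barrier (c), where $R>k$. ∎

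**Scope Boundary.** Theorem 4.1 needs the set $G$ to be independent of the inputs. Without this restriction, the wrapper alone may fail to be adaptively private [DMRST22]. The wrappers in our lower bounds are general stream transformations, and we do not claim these bounds for FIFO buffers. The primitives in Lemma 4.3 are built for the attack; the next section treats a standard one.

## 5 Instantiation: Gaussian Tree Aggregation

Let $T=4^h$, and let $\mathcal N_\mu$ be the tree mechanism for binary streams [DNPR10, CSS11] with Gaussian noise. It adds independent noise of standard deviation $\sigma=\sqrt{2h+1}/\mu$ to each dyadic interval sum. It publishes $S_t$, the total of the noisy sums in the dyadic partition of $[1..t]$.

By [CSZZ26, Appendix F], this primitive is adaptively $(\mu^2/2)$-zCDP. Hence, for every $\delta\in(0,1)$, it is adaptively
$$\bigl(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\ \delta\bigr)\text{-DP}.\tag{2}$$
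A perfect online simulation at distance one preserves this horizon-free guarantee. A static certificate need not.

**Theorem 5.1 (Gaussian Aggregation).** *Fix $\mu>0$, and use Hamming input adjacency.*

- *(a) For every wrapper with binary hidden outputs that is perfect at distance one, and every $\delta'\in(0,1)$, the pipeline with $\mathcal N_\mu$ is adaptively $\bigl(\mu^2/2+\mu\sqrt{2\ln(4T/\delta')},\ \delta'\bigr)$-DP.*
- *(b) For all sufficiently large $h$, there is such a wrapper whose pipeline is not adaptively $\bigl(\tfrac14\mu\sqrt{\ln T},\ \tfrac12\bigr)$-DP.*

The proof is in Appendix D.

## 6 Limits of Online Simulation

Given these losses, one might expect every wrapper that composes losslessly to have a good online simulation. This is false.

**Theorem 6.1 (Online Simulation Is Not Necessary).** *For every odd $n\ge3$, there is an $(n+1)$-round wrapper with binary hidden outputs and Hamming input adjacency such that:*

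- *(a) For all $\varepsilon,\delta\ge0$, its composition with every adaptively $(\varepsilon,\delta)$-DP primitive is adaptively $(\varepsilon,\delta)$-DP.*
- *(b) At no distance does it have an $(\varepsilon_0,\delta_0)$-private online simulation with $\varepsilon_0<\infty$ and $\delta_0<1-2/n$.*

Even when good simulations exist, none of them need dominate the others.

**Proposition 6.2 (No Best Online Simulation).** *Let inputs be adjacent when they agree after the first round. For every $\varepsilon>0$ and integer $q\ge1$, some three-round wrapper has both an $(\varepsilon,0)$-private and a $(0,1/q)$-private online simulation at distance one. However, if any online simulation of this wrapper is both $(\varepsilon_0,0)$-private for a finite $\varepsilon_0$ and $(0,\delta_0)$-private, then $\delta_0\ge\tanh(\varepsilon/2)$.*

For large $q$, no simulation attains both guarantees. Thus the universally closest refinements of [CX25] do not extend to interactive mechanisms in general. Both results are proved in Appendix E.

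## 7 Conclusion

Perfect fixed-stream couplings can replace online simulation in modular composition. Over unrestricted alphabets, the price is a doubled privacy level and a factor $\Theta(T^k)$ in the additive term. For binary hidden streams, the level can be kept at a factor $\Theta(T^{\lceil k/2\rceil})$.

Two questions remain open. For binary streams and $k\ge3$, we do not know the optimal exponent of $T$ at levels well above $k\varepsilon$. We also lack a usable condition that is both necessary and sufficient for lossless composition.

# Appendix

## A Detailed Preliminaries

Write $a_+=\max\{a,0\}$. The DP inequality holds for all events exactly when
$$\sum_\omega\bigl(P_0(\omega)-e^\varepsilon P_1(\omega)\bigr)_+\le\delta.$$
By conditioning on the adversary's coins, it suffices to prove privacy against deterministic adversaries. For the relations used here, neighboring prefixes extend to neighboring streams. We may therefore assume that the adversary plays all $T$ rounds validly on every sequence of observations.

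Fix a deterministic adversary $\mathcal A$ for the pipeline. A view $(v,w)$ determines neighboring input streams $x^0(v,w)$ and $x^1(v,w)$.

**Fact A.1 (Factorization).** *In branch $b$, for every set $G$ of wrapper seeds,*
$$\Pr[r\in G,\ \text{the outputs are }(v,y,w)]=\Pr_r\bigl[r\in G,\ \mathcal M(r;x^b(v,w))=(v,y)\bigr]\cdot\mathcal N(w\mid y).$$

*Proof.* By induction on the round, the interaction produces $(v,y,w)$ exactly when two conditions hold. The wrapper's seed produces $(v,y)$ on the fixed stream $x^b(v,w)$, and the primitive's seed produces $w$ on the fixed stream $y$. The seeds are independent. ∎

## B Composition From a Static Certificate

Fix $\mathcal A$ as above, and put
$$\Delta_w(z,z')=\bigl(\mathcal N(w\mid z)-e^\varepsilon\mathcal N(w\mid z')\bigr)_+.$$
A *patch* $\alpha$ is a set of positions with a symbol prescribed at each. Its size $|\alpha|$ is the number of positions. The stream $\alpha(y)$ is $y$ with these positions overwritten. For a nonempty patch, $\alpha^-$ is the patch with its last position removed.

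**Lemma B.1 (Cost of One Patch).** *For every fixed nonempty patch $\alpha$ and each $b\in\{0,1\}$,*
$$\sum_{v,y,w}\mathcal M\bigl(v,y\mid x^b(v,w)\bigr)\,\Delta_w\bigl(\alpha^-(y),\alpha(y)\bigr)\le\delta.$$
*The same holds with the arguments of $\Delta_w$ exchanged.*

*Proof.* We build an adversary $\mathcal B$ against $\mathcal N$ alone. It runs $\mathcal A$ and $\mathcal M$ internally, giving $\mathcal M$ the inputs $x^b_t$. When $\mathcal M$ outputs $(v_t,y_t)$, it submits $(\alpha^-(y)_t,\alpha(y)_t)$. It receives $w_t$ and passes $(v_t,w_t)$ to $\mathcal A$.

The patch is fixed, so the submitted pair depends only on $t$ and $y_t$. The two submitted streams differ in at most one position. Thus $\mathcal B$ is a valid adversary, and $(v,y,w)$ is a function of its view, which includes its coins. As in Fact A.1, this triple has probabilities
$$\mathcal M(v,y\mid x^b(v,w))\,\mathcal N(w\mid\alpha^-(y))\quad\text{and}\quad\mathcal M(v,y\mid x^b(v,w))\,\mathcal N(w\mid\alpha(y))$$
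in the two branches of $\mathcal B$'s game. Adaptive privacy of $\mathcal N$ gives the claim. Exchanging the submitted streams gives the second statement. ∎

**Lemma B.2 (Short Lists of Patches).** *For either choice of $(\ell,F)$ in Theorem 4.1, there is a family $\mathcal F$ of at most $F$ nonempty patches with the following property. Any $y,y'$ within distance $k$ admit patches $\alpha,\beta$ such that $\alpha(y)=\beta(y')$, $|\alpha|+|\beta|\le\ell$, and all nonempty restrictions of $\alpha$ and $\beta$ lie in $\mathcal F$.*

*Proof.* Let $D$ be the set of positions where $y,y'$ differ.

For (a), fix a symbol $*\in\mathcal Y$. Let $\mathcal F$ consist of the patches that write $*$ in between one and $k$ positions. There are at most $T^k$ of them. Let both $\alpha$ and $\beta$ write $*$ on $D$.

For (b), let $\mathcal F$ consist of all nonempty patches of size at most $\lceil k/2\rceil$. There are at most $(|\mathcal Y|T)^{\lceil k/2\rceil}$ of them. Let $\alpha$ write the symbols of $y'$ on the first $\lceil|D|/2\rceil$ positions of $D$. Let $\beta$ write the symbols of $y$ on the remaining positions of $D$. ∎

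*Proof of Theorem 4.1.* Let $y,y'$ be within distance $k$, and take $\alpha,\beta$ from Lemma B.2. Starting at $y$, apply $\alpha$ one position at a time from left to right. Then undo $\beta$ from right to left, arriving at $y'$. This path has at most $\ell$ steps.

Each step from $z$ to $z'$ satisfies $\mathcal N(w\mid z)\le e^\varepsilon\mathcal N(w\mid z')+\Delta_w(z,z')$. Hence
$$\mathcal N(w\mid y)\le e^{\ell\varepsilon}\mathcal N(w\mid y')+e^{(\ell-1)\varepsilon}\bigl(A_w(y)+B_w(y')\bigr),\tag{3}$$
where
$$A_w(y)=\sum_{\alpha\in\mathcal F}\Delta_w(\alpha^-(y),\alpha(y)),\qquad B_w(y')=\sum_{\beta\in\mathcal F}\Delta_w(\beta(y'),\beta^-(y')).$$
Each error term depends on just one endpoint. We can therefore sum it using only the marginals of the coupling.

Fix a view $(v,w)$ and abbreviate $x^b=x^b(v,w)$. Multiply (3) by $\pi_{x^0,x^1}(v,y,y')$ and sum over $y,y'$. Definition 2.1 and Fact A.1 give
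$$\begin{aligned}
\Pr_0[r\in G,\ \text{the view is }(v,w)]\le{}&e^{\varepsilon_0+\ell\varepsilon}P_1(v,w)\\
&+e^{(\ell-1)\varepsilon}\sum_y\mathcal M(v,y\mid x^0)A_w(y)\\
&+e^{\varepsilon_0+(\ell-1)\varepsilon}\sum_{y'}\mathcal M(v,y'\mid x^1)B_w(y'),
\end{aligned}$$
where $\Pr_0$ refers to branch 0.

Sum this inequality over the views in an event $E$. The two error sums are nonnegative, and by Lemma B.1 each totals at most $F\delta$ over all views. Finally, the seeds outside $G$ contribute at most $\delta_0$ to $P_0(E)$. ∎

## C Barriers and the Lower Bounds

### C.1 Proof of Lemma 4.3

**The wrapper.** The input alphabet is $\{\mathsf{off},\mathsf{on}\}\cup W$. Define the *shift* of an input stream by
$$s(x)=\begin{cases}c,&\text{if }x_1=\mathsf{on}\text{ and }x_{n+1}=x_{n+2}=c\in W,\\0,&\text{otherwise.}\end{cases}$$
The wrapper draws $z$ uniformly from $\mathcal C$ and emits it as hidden output in rounds $1,\dots,n$. It emits $0$ in round $n+1$. From round $n+2$ on, it knows the shift. It emits $R$ copies of $u=z+s(x)$, followed by zeros.

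For fixed $x$, the word $u$ is uniform on $\mathcal C$. Couple the runs on $x\sim x'$ by using the same $u$. Their hidden streams then differ by $s(x)+s(x')$ in the first $n$ positions and agree elsewhere.

If both shifts are nonzero, they are equal. Indeed, Hamming neighbors agree in at least one of the positions $n+1,n+2$. If instead $x'$ arises from $x$ by a deletion, then $x'_{n+1}\in\{x_{n+1},x_{n+2}\}$. Therefore $s(x)+s(x')\in W\cup\{0\}$ in all cases, and the wrapper is perfect at distance $k$.

**The primitive.** Let $p=\min\{1,\delta/\eta\}$, and set $\psi_{c,u}\equiv0$ for $u\notin\mathcal C$. The primitive calls its first $n$ input symbols $z$. In round $n$, it publishes a uniformly random $c\in W$. It parses the $Rn$ symbols starting at round $n+2$ as words $u^1,\dots,u^R$, and computes
$$\Phi=\frac1R\sum_{j=1}^R\psi_{c,u^j}(z)\in[0,R].$$
In round $T$, it publishes a bit equal to one with probability $\frac p2e^{\varepsilon(\Phi-R)}$. It publishes nothing else.

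**Privacy of the primitive.** Fix a deterministic adversary against $\mathcal N$. Its first $n$ pairs are submitted before $c$ appears, so they form fixed words $z^0,z^1$. Given $c$, both complete input streams are determined. Let $\Phi^0,\Phi^1$ be the corresponding values of $\Phi$.

If $z^0=z^1$, then at most one block $u^j$ differs, so $|\Phi^0-\Phi^1|\le1$ for every $c$. If $z^0\ne z^1$, then all blocks agree. In that case (B2) gives the same bound outside at most an $\eta$ fraction of the words $c$, even though the blocks may depend on $c$.

Suppose $|\Phi^0-\Phi^1|\le1$, and let $a\le a'\le\frac12$ be the two probabilities of publishing one. Then $a'/a\le e^\varepsilon$, and
$$\frac{1-a}{1-a'}=1+\frac{a'-a}{1-a'}\le1+\frac{a'-a}{a}\le e^\varepsilon.$$
For the exceptional $c$, the two laws of the bit have total variation distance at most $p/2$. Thus $\mathcal N$ is adaptively $(\varepsilon,p\eta/2)$-DP, and $p\eta/2\le\delta$.

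**The attack.** The adversary sets $x^1_t=\mathsf{on}$ for $t\le n$. After seeing $c$, it sets $x_t^1=c$ for all $t>n$. It sets $x_1^0=\mathsf{off}$. For $t\ge2$, it sets $x_t^0=x_t^1$ under Hamming adjacency, and $x_t^0=x_{t-1}^1$ under edit adjacency. Both strategies are valid.

In branch 0, every block equals $z$, so $\Phi=R$ by (B1). In branch 1, every block equals $u=z+c$. Then $z=u+c$, so $\Phi=0$. The final bit is therefore one with probability $p/2$ in branch 0 and $(p/2)e^{-R\varepsilon}$ in branch 1. This gives the stated bound on $\delta'$. ∎

### C.2 Proof of Lemma 4.4

**(a) Passing through a third symbol.** Take $\mathcal C=\Sigma^n$, and partition the positions into $n/k$ blocks of size $k$. Let $W$ consist of the words that equal one nonzero symbol throughout one block and vanish elsewhere. Define
$$\psi_{c,u}(z)=k+\sum_{i:\,c_i\ne0}\bigl(\mathbf 1[z_i=u_i]-\mathbf 1[z_i=u_i+c_i]\bigr).$$
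This function takes values in $[0,2k]$ and satisfies (B1).

Suppose $z,z'$ differ only at position $i$. Their values can differ by more than one only if $\{z_i,z'_i\}=\{u_i,u_i+c_i\}$. This forces $c_i=z_i+z_i'\ne0$, which determines $c\in W$ regardless of $u$. Hence (B2) holds with $\eta=1/|W|=k/(n(|\Sigma|-1))$.

**(b) Replicated secrets.** Let $\mathcal S$ be the family of $k$-subsets of $\{1,\dots,n\}$, and let $\Sigma=\mathbb F_2^{\mathcal S}$. Encode a vector of secret bits $(\xi_S)_{S\in\mathcal S}$ as the word whose $i$-th symbol is
$$\bigl(\xi_S\,\mathbf 1[i\in S]\bigr)_{S\in\mathcal S}.$$
This encoding is linear and injective. Let $\mathcal C$ be its image, and write $\xi_S(u)$ for the secrets of a codeword $u$. Let $c_S$ encode the vector whose only nonzero secret is $\xi_S$. It has weight $k$. Take $W=\{c_S:S\in\mathcal S\}$.

For each $z\in\Sigma^n$, fix a nearest codeword $\hat z$ in Hamming distance, and let $d(z)$ be that distance. Define
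$$\psi_{c_S,u}(z)=(R-d(z))_+\cdot\mathbf 1[\xi_S(\hat z)=\xi_S(u)].$$
Both $u$ and $u+c_S$ are codewords, and they have different values of $\xi_S$. This gives (B1).

Let $z,z'$ be Hamming neighbors, so $|d(z)-d(z')|\le1$. If both distances are at least $R$, all the functions vanish at both words. Otherwise, $\hat z$ and $\hat z'$ differ on a set $D$ of at most $d(z)+1+d(z')\le2R$ positions.

Two codewords with different values of $\xi_S$ differ at every position in $S$. Hence $\xi_S(\hat z)=\xi_S(\hat z')$ whenever $S\not\subseteq D$. For such $S$ and every $u$, the two indicators agree, so $\psi_{c_S,u}$ changes by at most one. At most $\binom{2R}k$ sets $S$ remain, proving (B2).

**(c) Cutting the middle edges.** Let $h=\lceil k/2\rceil$. We first construct a binary linear code of length $n$ and minimum distance at least $2h-1$ with $\Omega_k(n^h)$ words of weight $2h-1$.

We use the standard BCH parameters [MS77]. For large $n_0=2^s-1$, there is a binary linear code of length $n_0$ with minimum distance at least $2h-1$ and at most $(n_0+1)^{h-1}$ cosets. For $h=1$, take the whole space.

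By Cauchy–Schwarz, the number of ordered pairs of distinct weight-$h$ vectors in a common coset is at least
$$\binom{n_0}{h}^2(n_0+1)^{-(h-1)}-\binom{n_0}{h}=\Omega_k(n_0^{h+1}).$$
The sum of such a pair is a nonzero codeword of even weight at most $2h$, so its weight is exactly $2h$. Each such codeword arises from at most $\binom{2h}h$ pairs. The even-weight subcode therefore has minimum distance $2h$ and $\Omega_k(n_0^{h+1})$ words of that weight.

By averaging, some coordinate is nonzero in $\Omega_k(n_0^h)$ of these words. Deleting that coordinate from the subcode gives the required code $\mathcal C$, of length $n=n_0-1$. Let $W$ be its set of words of weight $2h-1\le k$.

For $c\in W$ and $u\in\mathcal C$, form a graph $H_{c,u}$ from the hypercube. Remove every edge that has one endpoint at Hamming distance $h-1$ from $u$ and the other at Hamming distance $h-1$ from $u+c$. With $R=2h+1$, set
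$$\psi_{c,u}(z)=\bigl(R-\operatorname{dist}_{H_{c,u}}(u,z)\bigr)_+,$$
where the value is zero if $z$ is unreachable.

Every hypercube path from $u$ to $u+c$ has odd length at least $2h-1$. Each path of length exactly $2h-1$ loses its middle edge. The remaining distance is thus at least $2h+1$, which proves (B1).

The function changes by at most one along every retained edge. Suppose $\{z,z'\}$ is removed from $H_{c,u}$. Each endpoint is within distance $h-1$ of a codeword, and that codeword is unique because the minimum distance is at least $2h-1$. These two codewords sum to $c$. So the edge determines $c$, and (B2) holds with $\eta=1/|W|$. ∎

## D Gaussian Tree Aggregation

*Proof of Theorem 5.1.* For (a), apply Theorem 4.1(b) with $k=1$, $|\mathcal Y|=2$ and $\varepsilon_0=\delta_0=0$. The additive term is $4T\delta$, so use (2) with $\delta=\delta'/(4T)$. Appendix B applies unchanged when $\mathcal N(w\mid y)$ is a density and sums over $w$ are integrals.

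For (b), divide time into $n=2^h$ blocks of length $n$. In the first round of block $j$, the wrapper emits a fresh uniform hidden bit $\xi_j$. Its other hidden outputs are zero. In the first round $t$ of block $j+1$, it publishes $x_t\oplus\xi_j$. All other inputs are ignored. A changed input is either ignored or explained by flipping one mask, so the wrapper is perfect at distance one.

Let $s=(j-1)n$ and $S_0=0$. For $0\le i<h$, the difference $S_{s+2^i}-S_s$ is the noisy sum of the dyadic interval $[s+1..s+2^i]$. By the end of block $j$, the adversary thus knows
$$Z_j=\frac1{\sigma\sqrt h}\sum_{i=0}^{h-1}(S_{s+2^i}-S_s).$$
Given $\xi_j$, this variable is normal with variance one and mean $\nu\xi_j$, where $\nu=\sqrt h/\sigma\in[\mu/\sqrt3,\mu]$. The pairs $(\xi_j,Z_j)$ are i.i.d. and do not depend on the inputs.

Put $\theta=\sqrt{\ln n}$. The adversary submits $(0,0)$ until it finds the first $j<n$ with $Z_j\ge\theta$. At the start of block $j+1$, it submits $(0,1)$, and afterwards it returns to $(0,0)$. It observes $b\oplus\xi_j$ and guesses $b$ on the assumption that $\xi_j=1$.

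For large $n$, we have $\Pr[Z_j\ge\theta]\ge n^{-2/3}$. So no suitable block exists with probability at most $\exp(-(n-1)n^{-2/3})$. On $Z_j\ge\theta$, the likelihood ratio in favor of $\xi_j=1$ is at least $e^{\nu\theta-\nu^2/2}$. Since $\nu\theta\ge\mu\sqrt{(\ln T)/6}$, the error probability in either branch is at most
$$e^{-\nu\theta+\nu^2/2}+e^{-(n-1)n^{-2/3}}\le e^{-\mu\sqrt{\ln T}/3}=:\zeta$$
for large $T$. Adaptive $(\varepsilon',\frac12)$-DP would require $1-\zeta\le e^{\varepsilon'}\zeta+\frac12$. This fails for $\varepsilon'=\frac14\mu\sqrt{\ln T}$ and large $T$. ∎

## E Separations for Online Simulation

### E.1 Proof of Theorem 6.1

Inputs lie in $\{1,\dots,n\}$. In the first $n$ rounds, the wrapper emits independent uniform hidden bits $y=(y_1,\dots,y_n)$ and publishes nothing. Its last hidden output is zero, which we omit from the notation. In round $n+1$, it publishes $\bot$ with probability $2/n$, using an independent coin. Otherwise it publishes
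$$f_x(y)=(x_1\bmod2)\oplus\bigoplus_{i\le n,\ i\ne x_{n+1}}y_i.$$

**(a) Lossless composition.** Fix a primitive and a deterministic adversary. The wrapper publishes only in the last round, so $x^0$ and $x^1$ are functions of $w$ alone. Fix $w$ and write $f_b=f_{x^b}$.

At least $n-2$ indices $i$ avoid both $x^0_{n+1}$ and $x^1_{n+1}$. For such an index, flipping $y_i$ flips both $f_0$ and $f_1$. Let $e_i$ be the $i$-th unit vector, and define
$$\tau_i(y)=\begin{cases}y,&f_0(y)=f_1(y),\\y\oplus e_i,&f_0(y)\ne f_1(y).\end{cases}$$
Then $\tau_i$ is an involution, and $f_1(\tau_i(y))=f_0(y)$. For a published bit $v$, it follows that
$$\begin{aligned}
P_0(v,w)-e^\varepsilon P_1(v,w)&=\frac{n-2}{n2^n}\sum_{y:\,f_0(y)=v}\bigl(\mathcal N(w\mid y)-e^\varepsilon\mathcal N(w\mid\tau_i(y))\bigr)\\
&\le\frac{n-2}{n2^n}\sum_{y:\,f_0(y)=v}\Delta_w(y,y\oplus e_i).
\end{aligned}$$
Average over $n-2$ admissible indices, and then enlarge the sum to all indices. Views with $v=\bot$ have the same probability in both branches. Therefore
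$$\sum_{v,w}\bigl(P_0(v,w)-e^\varepsilon P_1(v,w)\bigr)_+\le\frac1{n2^n}\sum_{i=1}^n\sum_y\sum_w\Delta_w(y,y\oplus e_i)\le\delta.$$

**(b) Failure of every simulation.** The adversary submits $(2,1)$ in round one and $(1,1)$ in rounds $2,\dots,n$. It then knows the set $D$ of positions among the first $n$ where $y^0$ and $y^1$ differ.

If $|D|$ is odd, it picks $j\in D$. If $|D|$ is even, it picks $j\notin D$, which is possible because $n$ is odd. It submits $(j,j)$.

In both cases $|D\setminus\{j\}|$ is even. So $y^0$ and $y^1$ have the same parity outside position $j$, and the adversary knows this parity. The published value equals it with probability $1-2/n$ in branch 0, and with probability zero in branch 1. ∎

### E.2 Proof of Proposition 6.2

Inputs lie in $\{0,\dots,q\}$; write $a=x_1\bmod2$. The wrapper draws independent uniform bits $y_1,y_2$ and an independent uniform $s\in\{1,\dots,q\}$. Its hidden stream is $(y_1,y_2,0)$. In round three, it publishes the parity $a\oplus y_1\oplus y_2$ and a value $o$, chosen as follows.

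- If $x_3=0$, then $o=y_1$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and $o=1-y_1$ otherwise.
- If $x_3=s$, then $o=y_2$.
- In all other cases, $o=\bot$.

**Two simulations.** For $i\in\{1,2\}$, simulation $i$ obtains $y^{1-b}$ from $y^b$ by flipping position $i$ exactly when $a^0\ne a^1$. In both branches, $(y_1^0,y_2^0)$ is uniform and independent of $s$ and of the coin used for $o$. It determines $y^1$ and the published parity in the same way in both branches. Thus only $o$ can distinguish them.

For $i=1$, the law of $o$ changes only when $x_3=0$, and then by a factor of at most $e^\varepsilon$. For $i=2$, the value $o$ changes only when $x_3=s$, which has probability at most $1/q$. These are the two claimed guarantees.

**Incompatibility.** Consider an $(\varepsilon_0,0)$-private simulation with $\varepsilon_0$ finite. For every adversary, its two views have the same support. Fix the first two input pairs, with $a^0=0$ and $a^1=1$.

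Suppose $y_2^0\ne y_2^1$ with positive probability in branch $b$. Then, for some fixed $j$, this happens together with $s=j$ with positive probability. An adversary submitting $x_3=j$ then sees $o=y_2^b\ne y_2^{1-b}$. This view is impossible in the other branch. Hence $y_2^0=y_2^1$ always.

If also $y_1^0=y_1^1$, the published parity would identify the branch. Hence $y_1^0\ne y_1^1$ always.

Now let the adversary submit $x_3=0$. The event $o=y_1^0$ has probability $e^\varepsilon/(1+e^\varepsilon)$ in branch 0 and $1/(1+e^\varepsilon)$ in branch 1. The difference is $\tanh(\varepsilon/2)$. ∎
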